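# On the Number of Finite-Dimensional Programs Needed to Solve a Convex Program

Claude

*Autonomous unpublished manuscript*

#### Abstract

A convex program on a Banach space can be attacked through its restrictions to finite-dimensional subspaces, each chosen in the light of the preceding ones. We determine how many such stages a deterministic method needs when no bound is placed on their dimensions. For Lipschitz data on a bounded closed convex set, the least worst-case error after $n$ stages is given exactly by a Szlenk-type index of the set. A shifted form of Courant's penalty function comes arbitrarily close to this error, for any finite number of constraints, and supplies multipliers that certify the result. For objectives with a Hölder derivative of any order and no side constraints, we find the error for $n\ge2$ up to factors depending only on the smoothness. Finally, Lipschitz programs can be solved to every accuracy by a method that always stops if and only if the set is weakly compact.

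Following Courant [2], Beltrami [1] proposed solving an infinite-dimensional convex program by minimizing a penalty function on successively larger Ritz subspaces. He justified the penalty argument in reflexive spaces, described the algorithm in $L_2$, and suggested stopping when consecutive iterates are close. This leaves open how many finite-dimensional programs have to be solved, and whether one can ever know that enough have been. Agreement of iterates is no guarantee: if $a\in L_2$ is orthogonal to the first $n$ subspaces, the first $n$ Ritz minima of $\|x-a\|$ are all zero.

We answer both questions for an arbitrary bounded closed convex set $\Omega$ in an arbitrary real Banach space. The first section attaches to $\Omega$ numbers $\chi_1\ge\chi_2\ge\cdots$, of which $\chi_1$ is the Hausdorff measure of noncompactness. It shows that $\chi_n$ is exactly the minimax error of $n$ stages for data with Lipschitz constant 1. The second section shows that for an objective of smoothness $\kappa>1$, without side constraints, the error has order $\chi_n^\kappa/n^{\kappa-1}$ for $n\ge2$. The third shows, in particular, that reflexivity is both necessary and sufficient for a reliable stopping rule for Lipschitz programs on the unit ball. In these results the subspaces are chosen by an existence argument. The last section gives explicit choices in several cases.

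Earlier complexity theory mostly counts evaluations at single points. Nemirovsky and Yudin [3] and Guzmán and Nemirovski [4] treat $\ell_p$-balls, and the exact Lipschitz rate on a Hilbert ball is known to be attained by subspace minimization [5]. For more general sets there are upper bounds in terms of uniformly convex functions [6, 7] and of the sequential fat-shattering dimension [8]. The parallel lower bounds of [9, 10] limit the number of points in each round, and the greedy methods of [11] draw their subspaces from a dictionary. Here only the stages are counted, and their dimensions may depend on the program. This can change the answer. On the ball of $\ell_p$, $1<p<2$, the error is $n^{-1/p}$ after $n$ stages but of order $n^{-1/2}$ after $n$ single evaluations.

## A Minimax Formula

Let $\Omega$ be a nonempty bounded closed convex subset of a real Banach space $B$, and let $R=\sup_\Omega\|x\|$. A *Lipschitz program* asks for
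$$d=\inf\{f(x)\mid x\in\Omega,\ g_j(x)\le0,\ 1\le j\le m\},$$
where $m\ge0$, the constraints are consistent, and $f,g_j$ are convex and 1-Lipschitz on $B$. Put $g_0=\operatorname{dist}(\cdot,\Omega)$, which is also convex and 1-Lipschitz. The *error* of a point $y$ is
$$\max\{f(y)-d,\ g_0(y),\ \dots,\ g_m(y)\}.$$

A *method* knows $B$, $\Omega$ and $m$. At stage $t$ it names a finite-dimensional subspace $E_t\subset B$, as an arbitrary function of what it has learned so far. It then learns the germs of $f,g_1,\dots,g_m$ at all points of $E_t$, and so in particular their values, subdifferentials and any derivatives there. After $n\ge1$ stages it answers with a point of $G_n=E_1+\dots+E_n$. Let $e_n$ be the infimum, over $n$-stage methods, of the supremum of the error over Lipschitz programs.

Write $B'$ and $B''$ for the dual and bidual, and $U$ for the closed unit ball of $B''$. The words open, closed and compact refer in $B''$ to the weak* topology. Let $\bar\Omega$ be the closure of $\Omega$ in $B''$. For bounded $S\subset B''$ put
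$$\chi(S)=\inf\{r>0\mid S\subset F+rU\text{ for some finite }F\subset B\}.$$
The centers are required to lie in $B$, so $\chi(\{x\})=\operatorname{dist}(x,B)$. For compact $A$ and $\epsilon>0$ put
$$D_\epsilon A=\{x\in A\mid \chi(V\cap A)\ge\epsilon\text{ for every open }V\ni x\}.$$
This set is compact, increases with $A$, and decreases with $\epsilon$. We iterate $D_\epsilon$ transfinitely, taking intersections at limit ordinals. The least $\alpha$ with $D_\epsilon^\alpha A=\emptyset$, if there is one, is the *$\epsilon$-rank* of $A$. Finally, let
$$\chi_n=\sup\{\epsilon>0\mid D_\epsilon^n\bar\Omega\ne\emptyset\},\qquad \sup\emptyset=0.$$

The operation $D_\epsilon$ is a variant of Szlenk's derivation [12]. Variants built on measures of noncompactness are studied in [13]. Lemmas 3 and 4 below are in the spirit of the description of the Szlenk index by weakly null trees in [14].

Two standard facts are stated without proof. The first is the duality $(E^\perp)'=B''/E$; for the second see [15, Chapter 2].

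**Lemma 1.** *If $E\subset B$ is finite-dimensional and $x\in B''$, then $\operatorname{dist}(x,E)$ is the supremum of $z(x)$ over those $z\in B'$, $\|z\|\le1$, that vanish on $E$.*

**Lemma 2.** *Subdifferentials of continuous convex functions add, and $\partial(h\circ g)=h'(g)\,\partial g$ when $g$ is continuous and convex and $h$ is convex, nondecreasing and $C^1$. If a continuous convex function attains its minimum on a convex set $C$ at $y$, it has a subgradient $a$ at $y$ with $a(x-y)\ge0$ for all $x\in C$.*

The next lemma tells a method where to look. The one after it tells an opponent how to reply.

**Lemma 3.** *Let $A\subset\bar\Omega$ be nonempty and compact, and suppose it has an $\epsilon$-rank. There is a finite $F\subset B$ such that every compact $A_1\subset A$ whose points are at distance at least $\epsilon$ from $F$ has smaller $\epsilon$-rank. If the distance $\epsilon$ is replaced by $2\epsilon$, one can take $F\subset\Omega$.*

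*Proof.* By compactness the rank is a successor $\beta+1$. Each point of $S=D_\epsilon^\beta A$ has a neighborhood $V$ with $\chi(V\cap S)<\epsilon$. Finitely many of these cover $S$, so $S\subset F+rU$ with $F\subset B$ finite and $r<\epsilon$. Hence $D_\epsilon^\beta A_1\subset A_1\cap S=\emptyset$.

For the last assertion, discard the centers $c\in F$ for which $c+rU$ misses $\bar\Omega$. Each remaining center has $\operatorname{dist}(c,\Omega)\le r$, since otherwise a functional in $B'$ would strictly separate $c+rU$ from $\bar\Omega$. Move each center into $\Omega$ by less than $\epsilon$. Every point of $S$ is then at distance less than $2\epsilon$ from the new set, and the same argument applies. ∎

**Lemma 4.** *Let $0<\epsilon'<\epsilon$ and $D_\epsilon^n\bar\Omega\neq\emptyset$. Suppose finite-dimensional subspaces $G_1,\dots,G_n$ of $B$ are presented one at a time. One can reply to each $G_t$ with $z_t\in B'$, vanishing on $G_t$ and of norm at most 1, so that some $x\in\Omega$ satisfies*
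$$z_t(x)<-\epsilon'\qquad(1\le t\le n).\tag{1}$$
*If some point of $\bar\Omega$ has distance greater than $\epsilon'$ from $B$, one can reply indefinitely, with (1) solvable in $\Omega$ for every $n$.*

*Proof.* Let $V_0=B''$, and suppose that the open set $V_{t-1}$ meets $D_\epsilon^{n-t+1}\bar\Omega$. Then $S=V_{t-1}\cap D_\epsilon^{n-t}\bar\Omega$ has $\chi(S)\ge\epsilon$. Bounded subsets of $G_t$ are totally bounded, so some point of $S$ is farther than $\epsilon'$ from $G_t$. Lemma 1 gives an admissible $z_t$ whose value at that point is less than $-\epsilon'$. Thus $V_t=V_{t-1}\cap\{z_t<-\epsilon'\}$ meets $D_\epsilon^{n-t}\bar\Omega$. At the end the open set $V_n$ meets $\bar\Omega$, and hence $\Omega$.

For the second assertion, apply Lemma 1 to the given point at every step. ∎

**Theorem 1.** *For every $B$, $\Omega$, $m\ge0$ and $n\ge1$,*
$$e_n=\chi_n .$$
*More precisely, let $\epsilon>\chi_n$, $\delta>0$ and $K\ge2(2R+2\epsilon+\delta)/\delta^2$, and put*
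$$P=f+\frac K2\sum_{j=0}^m\big((g_j-\epsilon)^+\big)^2 .$$
*At most $n$ unconstrained minimizations of $P$ on finite-dimensional subspaces yield a point $y$ with error at most $\epsilon+\delta$, and multipliers $\lambda_j\ge0$ with*
$$f(y)\le\epsilon+\inf_\Omega\Big(f+\sum_{j=1}^m\lambda_jg_j\Big).\tag{2}$$

*Proof.* We first describe the method. Start with $A_0=\bar\Omega$ and $E_0=\{0\}$. If $A_{t-1}\neq\emptyset$, let $E_t$ contain $E_{t-1}$ and the set $F$ that Lemma 3 assigns to $A_{t-1}$. The term $j=0$ makes $P$ coercive, so $P$ attains its minimum on $E_t$ at some $y_t$. Put
$$\lambda_{tj}=K(g_j(y_t)-\epsilon)^+,\qquad \Lambda_t=1+\sum_{j=0}^m\lambda_{tj}.$$
By Lemma 2 there are $a\in\partial f(y_t)$ and $a_j\in\partial g_j(y_t)$ for which the *residual*
$$z_t=\Lambda_t^{-1}\Big(a+\sum_{j=0}^m\lambda_{tj}a_j\Big)$$
vanishes on $E_t$. Clearly $\|z_t\|\le1$.

Let $A_t=A_{t-1}\cap\{z_t\le-\epsilon\}$. Its points are at distance at least $\epsilon$ from $E_t$, so its rank is smaller than that of $A_{t-1}$. Since $A_0$ has rank at most $n$, we reach $A_N=\emptyset$ for some $N\le n$.

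The compact convex set $\{(z_1(x),\dots,z_N(x))\mid x\in\bar\Omega\}$ now misses $(-\infty,-\epsilon]^N$. Strict separation gives $\theta_t\ge0$ with $\sum\theta_t=1$ and
$$\inf_\Omega\ \sum_{t\le N}\theta_tz_t>-\epsilon.\tag{3}$$
For $x\in\Omega$ we have $g_0(x)=0$. The subgradient inequalities and $z_t(y_t)=0$ therefore give
$$
\begin{aligned}
f(x)+\sum_{j=1}^m\lambda_{tj}g_j(x)&\ge f(y_t)+\sum_{j=0}^m\lambda_{tj}g_j(y_t)+\Lambda_tz_t(x)\\
&\ge P(y_t)-\epsilon+\Lambda_t\big(\epsilon+z_t(x)\big).
\end{aligned}\tag{4}
$$
Average these inequalities with weights proportional to $\theta_t/\Lambda_t$, and let $\lambda_j$ be the corresponding average of the $\lambda_{tj}$. Put $y=y_N$, which has the least of the values $P(y_t)$. By (3),
$$f+\sum_{j=1}^m\lambda_jg_j\ge P(y)-\epsilon\quad\text{on }\Omega.$$
This proves (2). Applied at feasible points, it also gives $f(y)\le P(y)\le d+\epsilon$.

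It remains to bound $v=\max_{0\le j\le m}(g_j(y)-\epsilon)^+$. We have
$$f(y)\ge f(0)-\|y\|\ge d-2R-g_0(y),$$
so $Kv^2/2\le2R+2\epsilon+v$. The choice of $K$ forces $v\le\delta$. The error is thus at most $\epsilon+\delta$, and $e_n\le\chi_n$.

For the opposite inequality we use a maximum of staggered linear functions, as in [3]. Fix a method, let $0<\epsilon'<\chi_n$ and $\delta>0$, and take $g_1=\dots=g_m=0$. When the method names $E_t$, reply to $G_t$ with $z_t$ from Lemma 4, and report the germs of
$$f_t=\max_{s\le t}\,(z_s-\delta_s),\qquad \delta_s=\delta(1-2^{-s}).\tag{5}$$
On $G_t$ we have $f_t\ge-\delta_t$, while every later term $z_s-\delta_s$ is at most $-\delta_{t+1}$. All terms are 1-Lipschitz, so $f_n=f_t$ in a neighborhood of $G_t$. Thus the reports are exactly those the method receives on the objective $f_n$.

Its answer lies in $G_n$, where $f_n>-\delta$, whereas $d<-\epsilon'$ by (1). Hence $e_n\ge\epsilon'-\delta$, and the theorem follows. ∎

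The bound on the number of stages depends neither on the penalty constant nor on the number of constraints. No constraint qualification is needed for the certificate (2).

*Remark.* Finitely many values and subgradients per stage suffice. At stage $t$ take a finite $\delta$-net, containing 0, of the ball of radius $R+\epsilon+\delta$ in $E_t$. Replace each of $f,g_1,\dots,g_m$ by the maximum of its tangents at the net points. These convex 1-Lipschitz minorants are exact at 0 and correct to $2\delta$ on that ball.

Inequality (4) holds with the resulting penalty function $P_t$ in place of $P$. For the $y_t$ with least $P_t(y_t)$, the estimate $v\le\delta$ holds for the minorants as before. This point therefore lies in the ball, and its error is at most $\epsilon+3\delta$. So $\chi_n$ is also the exact minimax error for $n$ rounds of finitely many parallel first-order queries, with the answer taken in the span of the queries.

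## A Rate for Smooth Objectives

In this section $m=0$. Let $\kappa=r+\nu$, where $r\ge1$ is an integer and $0<\nu\le1$, and put $\kappa^*=\kappa/(\kappa-1)$. Let $\mathcal F_\kappa$ consist of the convex, $r$ times Fréchet differentiable functions on $B$ with
$$\|f^{(r)}(x)-f^{(r)}(y)\|\le\|x-y\|^\nu .$$
Define $e_n^{(\kappa)}$ like $e_n$, with the objective ranging over $\mathcal F_\kappa$.

Three lemmas are needed. The first says that $\chi_n$ cannot drop abruptly.

**Lemma 5.** $\chi_{2n}\ge\chi_n/4$.

*Proof.* Let $x\in D_\epsilon^n\bar\Omega$. We show that $x\in D_{\epsilon/4}^{2n}\bar\Omega$. This is clear if $\operatorname{dist}(x,B)\ge\epsilon/2$, so assume the contrary.

For $a\in\Omega$, the homeomorphism $y\mapsto(y+a)/2$ halves $\chi$ and maps $\bar\Omega$ into itself. Thus $(x+a)/2\in D^n_{\epsilon/2}\bar\Omega$. Taking the closure over $a$ gives $(x+\bar\Omega)/2\subset D^n_{\epsilon/4}\bar\Omega$.

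By our assumption, $\chi(x+S)\ge\chi(S)-\epsilon/2$ for every bounded $S$. Hence $(x+D_\epsilon A)/2\subset D_{\epsilon/4}\big((x+A)/2\big)$ for every compact $A$. Applying this $n$ times,
$$x\in D^n_{\epsilon/4}\big((x+\bar\Omega)/2\big)\subset D_{\epsilon/4}^{2n}\bar\Omega.\qquad∎$$

The lower bound requires a smooth version of (5). The smoothings of a maximum used in [4, 16] lose logarithmic factors. We avoid the loss by noting that later terms must be hidden by earlier ones, while the reverse is not required.

**Lemma 6.** *There are convex $C^\infty$ functions $M_n$ on $\mathbb R^n$ with the following properties.*

(a) $u_n-n\le M_n(u)\le\max_tu_t$.

(b) *If $u_s\le u_t$ for all $s>t$, then near $u$ the function $M_n$ coincides with $M_t$ applied to the first $t$ coordinates.*

(c) *With the maximum norm on $\mathbb R^n$, $\|M_n^{(k)}\|\le C_k$ for each $k\ge1$, where $C_k$ does not depend on $n$.*

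*Proof.* Take a positive nondecreasing $C^\infty$ function equal to $e^s$ near $-\infty$ and to 1 near $+\infty$, and integrate it from $-\infty$. After a translation and a rescaling we obtain a convex $\phi$ such that
$$0<\phi'\le1,\qquad \phi(s)\ge\max(s,0),\qquad \phi(s)=s\ \ (s\ge\tfrac12),\qquad|\phi^{(k)}|\le c_k\phi'\ \ (k\ge2).$$
The function $a\star b=b+\phi(a-b)$ is jointly convex, nondecreasing in each variable, and at least $\max(a,b)$. It equals $a$ when $a\ge b+\frac12$. Define
$$M_1(u_1)=u_1,\qquad M_n(u)=u_1\star\big(M_{n-1}(u_2,\dots,u_n)-1\big).$$

By induction, $M_n$ is convex and nondecreasing, is at least $u_n-n+1$, and satisfies $M_n(c,\dots,c)=c$. This gives (a).

In (b) with $t=1<n$, the second argument of $\star$ is at most $u_1-1$, so $M_n$ equals the first coordinate nearby. The case $t>1$ follows by induction from the recursion.

For (c), write $M_n=b+\phi(w)$, where $b=M_{n-1}(u_2,\dots,u_n)-1$ and $w=u_1-b$. Put $\sigma=\phi'(w)$. Then $M_n'=\sigma\,du_1+(1-\sigma)b'$, so $C_1=1$ will do.

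Let $k\ge2$ and suppose $C_1,\dots,C_{k-1}$ have been found. The chain rule gives
$$M_n^{(k)}=(1-\sigma)\,b^{(k)}+\sum_\pi\phi^{(|\pi|)}(w)\prod_{I\in\pi}w^{(|I|)},$$
where $\pi$ runs over the partitions of the $k$ arguments into at least two blocks. The sum involves only derivatives of $w$ of order less than $k$, and these are bounded independently of $n$. Since $|\phi^{(|\pi|)}(w)|\le c_{|\pi|}\sigma$, the sum has norm at most $\sigma C_k$ for a constant $C_k$ independent of $n$. Induction on $n$ now gives
$$\|M_n^{(k)}\|\le(1-\sigma)C_k+\sigma C_k=C_k.\qquad∎$$

The upper bound uses a regularized Taylor step, whose basic inequality is familiar from [17], taken simultaneously at many points.

**Lemma 7.** *Let $f\in\mathcal F_\kappa$, let $F\subset\Omega$ be finite and nonempty, and let $\eta>0$. In two stages, each examining finitely many points of $\Omega$, one can find $x\in\Omega$ and a continuous affine $\ell$ such that $\ell\le f$ on $\Omega$ and*
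$$\ell\ge f(x)+(\|\ell'\|/3)^{\kappa^*}-\eta\quad\text{on }F.\tag{6}$$

*Proof.* Fix $w\in\Omega$ and let $T$ be the Taylor polynomial of $f$ of degree $r$ at $w$. Then $\|f'(y)-T'(y)\|\le\|y-w\|^{\kappa-1}$.

The function $\Phi=T+(2/\kappa)\|\cdot-w\|^\kappa$ is continuous and bounded below on the complete set $\Omega$. For $0<\tau\le1$, Ekeland's principle [18] gives $x_w\in\Omega$ that minimizes $\Phi+\tau\|\cdot-x_w\|$ on $\Omega$. Differentiating along segments shows that $x_w$ remains a minimizer when $T$ is replaced by its linearization at $x_w$.

Put $\rho=\|x_w-w\|$. By Lemma 2 there is a functional
$$a=T'(x_w)+2\rho^{\kappa-1}j+b,\qquad \|j\|\le1,\quad j(x_w-w)=\rho,\quad\|b\|\le\tau,$$
with $a(y-x_w)\ge0$ for $y\in\Omega$. Consequently
$$\ell_w(y)=f(x_w)+(f'(x_w)-a)(y-x_w)$$
is at most $f$ on $\Omega$, and
$$\|\ell_w'\|\le3\rho^{\kappa-1}+\tau,\qquad \ell_w(w)-f(x_w)\ge\rho^\kappa-\tau\rho .$$
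Since $\rho\le2R$, we can fix $\tau$ in advance so that
$$\ell_w(w)\ge f(x_w)+(\|\ell_w'\|/3)^{\kappa^*}-\eta/2 .$$

All the slopes are at most $L=3(2R)^{\kappa-1}+1$. Let $w$ run through a finite $\eta/(2L)$-net of $\operatorname{conv}F$. One stage determines the points $x_w$, and a second determines the functions $\ell_w$. Let $x$ be the $x_w$ with the least value of $f$.

At each point of $\operatorname{conv}F$, one of the affine functions $\ell_w-(\|\ell'_w\|/3)^{\kappa^*}$ is at least $f(x)-\eta$. By the minimax theorem for matrix games, a single convex combination of them is at least $f(x)-\eta$ on all of $F$. Let $\ell$ be the same combination of the $\ell_w$. Convexity of $\|\cdot\|^{\kappa^*}$ gives (6). ∎

**Theorem 2.** *For each $\kappa>1$ there are positive constants $c(\kappa)$ and $C(\kappa)$ such that, for every $B$, $\Omega$ and $n\ge2$,*
$$c(\kappa)\,\frac{\chi_n^{\kappa}}{n^{\kappa-1}}\le e_n^{(\kappa)}\le C(\kappa)\,\frac{\chi_n^{\kappa}}{n^{\kappa-1}} .$$
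*The upper bound holds even for methods that examine finitely many points of $\Omega$ at each stage and answer with a point of $\Omega$.*

*Proof.* By Lemma 6(c), $M_n^{(r)}$ is $\nu$-Hölder with constant $H=\max(2C_r,C_{r+1})$. Let $0<\epsilon'<\chi_n$ and $\mu=\epsilon'/(2n)$. Reply to a given method by Lemma 4, and at stage $t$ report the germs of
$$f_t=H^{-1}\mu^\kappa M_t(z_1/\mu,\dots,z_t/\mu)\in\mathcal F_\kappa .\tag{7}$$
The functionals $z_t,\dots,z_n$ vanish on $G_t$, so by Lemma 6(b) these are the germs of $f_n$. By Lemma 6(a), $f_n\ge-n\mu^\kappa/H$ on $G_n$, while $f_n\le-2n\mu^\kappa/H$ at the point in (1). The error is at least $n\mu^\kappa/H$. This proves the lower bound with $c(\kappa)=2^{-\kappa}/H$.

For the upper bound, let $I\ge0$ be the largest integer with $8\cdot2^I-6\le n$, so that $n<16\cdot2^I$. Take $\epsilon>\chi_{2^I}$, and for $0\le i\le I$ put
$$\epsilon_i=4^{I-i}\epsilon,\qquad \Gamma_i=(9\cdot8^{\kappa-1}\epsilon_i)^\kappa\,2^{-i(\kappa-1)} .$$
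By Lemma 5, $\epsilon_i>\chi_{2^i}$, so the $\epsilon_i$-rank of $\bar\Omega$ is at most $2^i$. Phase $i$ of the method will produce a point of $\Omega$ with error at most $\Gamma_i$.

In phase 0 the rank is 1. Lemma 3 then gives a finite $F\subset\Omega$ that comes within $2\epsilon_0$ of every point of $\Omega$. Apply Lemma 7 to $F$. By Young's inequality,
$$f(x)-d\le2\epsilon_0\|\ell'\|-(\|\ell'\|/3)^{\kappa^*}+\eta\le(6\epsilon_0)^\kappa+\eta,$$
which is at most $\Gamma_0$ for small $\eta$.

In phase $i\ge1$, put $k=2^i$ and $S=3(2\Gamma_{i-1}/k)^{1/\kappa^*}$. Substitution shows that $3\epsilon_iS=\Gamma_i$. Choose $\eta>0$ with $(2k+1)\eta\le\min(\Gamma_{i-1},\epsilon_iS)$. Let $x_0$ be the result of the preceding phase, and set $A_0=\bar\Omega$.

For $t=1,\dots,2k$, let $F_t\subset\Omega$ consist of $x_{t-1}$ and, if $A_{t-1}\ne\emptyset$, the set that the last part of Lemma 3 assigns to $A_{t-1}$ and $\epsilon_i$. Apply Lemma 7 to $F_t$ to obtain $x_t$ and $\ell_t$. Call the step *flat* if $\|\ell_t'\|\le S$. At a flat step put
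$$A_t=A_{t-1}\cap\{\ell_t\le f(x_t)-\eta-2\epsilon_iS\},$$
and at any other step put $A_t=A_{t-1}$. By (6), after a flat step the points of $A_t$ are at distance at least $2\epsilon_i$ from $F_t$. Thus each flat step lowers the rank, until the set is empty.

Evaluating (6) at $x_{t-1}$ gives
$$(\|\ell_t'\|/3)^{\kappa^*}\le f(x_{t-1})-f(x_t)+\eta .\tag{8}$$
The right sides sum to at most $2\Gamma_{i-1}$, so fewer than $k$ steps fail to be flat. Hence $A_{2k}=\emptyset$.

Every $y\in\Omega$ is therefore removed at some flat step $t$. Since (8) implies $f(x_{2k})\le f(x_t)+2k\eta$, we get
$$f(y)\ge\ell_t(y)>f(x_t)-\eta-2\epsilon_iS\ge f(x_{2k})-3\epsilon_iS .$$
So $x_{2k}$ has error at most $\Gamma_i$.

The phases use $2+\sum_{i=1}^I4\cdot2^i=8\cdot2^I-6\le n$ stages in all. Let $\epsilon$ decrease to $\chi_{2^I}$ in $\Gamma_I$. Since $2^I>n/16$, and $\chi_{2^I}\le4^4\chi_n$ by Lemma 5, the upper bound follows. ∎

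*Remark.* Lemma 6 also sharpens a bound for single evaluations. Consider a deterministic method on the unit ball of $\ell_\infty^N$ that examines $n\le N$ points $y_1,\dots,y_n$ and answers with $y_n$. As in [4], let $z_t$ be the unused coordinate of largest modulus at $y_t$, signed so that $z_t(y_t)\ge0$.

Lemma 6(b) again shows that the reports (7) are consistent, now with $\epsilon'=1$, and all the $z_t$ equal $-1$ at some vertex. The error is therefore at least $c(\kappa)n^{1-\kappa}$. For $1<\kappa\le2$ this removes the factor $(\ln N)^{\kappa-1}$ from the case $p=\infty$ of [4, Corollary 1], and matches the conditional gradient estimate quoted there.

## A Stopping Rule

We return to Lipschitz programs and let the method decide after each stage whether to continue. Call it *$\epsilon$-reliable* if, on every program, it stops after finitely many stages with error at most $\epsilon$. The number of stages need not be bounded in advance.

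**Theorem 3.** *An $\epsilon$-reliable method exists for every $\epsilon>0$ if and only if $\Omega$ is weakly compact. None exists when $\epsilon<\sup_{x\in\bar\Omega}\operatorname{dist}(x,B)$.*

*Proof.* Let $\Omega$ be weakly compact, so that $\bar\Omega=\Omega$. By a theorem of Namioka [19], every nonempty weakly compact set has nonempty relatively weakly open subsets of arbitrarily small diameter. Thus $D_\epsilon A\ne A$ for every nonempty compact $A\subset\Omega$, and $\Omega$ has an ordinal $\epsilon$-rank. In the method of Theorem 1 the ranks of the $A_t$ strictly decrease. The method therefore stops, with error at most $\epsilon+\delta$, and both $\epsilon$ and $\delta$ are arbitrary.

If $\Omega$ is not weakly compact, then $\bar\Omega\not\subset B$ and the supremum in the statement is positive. Given a smaller $\epsilon$, choose $\epsilon'$ between the two and $0<\delta<\epsilon'-\epsilon$. Reply to a method by the second part of Lemma 4, reporting the germs of (5).

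If the method stops at stage $n$, its error on $f_n$ exceeds $\epsilon$. If it never stops, put $f_\infty=\sup_t(z_t-\delta_t)$. This function is convex and 1-Lipschitz, and agrees with $f_t$ near $G_t$ for every $t$. So the method never stops on $f_\infty$. ∎

For the unit ball the results can be put in terms of the norm. The norm of a separable reflexive space is *asymptotically uniformly convex* if for each $s\in(0,1]$ there is $\omega(s)>0$ such that $\liminf\|x+h_i\|\ge1+\omega(s)$ whenever $\|x\|=1$, $\|h_i\|\ge s$ and $h_i\to0$ weakly. It has *power type* $q$ if one can take $\omega(s)=cs^q$.

Szlenk's original derivation $\sigma_\epsilon A$ keeps the points of $A$ all of whose relative weak neighborhoods have diameter greater than $\epsilon$. Let $N(\epsilon)$ be the number of these derivations that exhaust the unit ball. We use two known facts about a separable reflexive infinite-dimensional $B$:

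- $N(\epsilon)$ is finite for all $\epsilon$ if and only if $B$ has an equivalent asymptotically uniformly convex norm [20].
- In that case, the infimum $q(B)$ of the power types of such norms equals the infimum of those $q$ for which $N(\epsilon)=O(\epsilon^{-q})$ as $\epsilon\to0$ [21].

**Theorem 4.** *Let $\Omega$ be the unit ball of a separable infinite-dimensional $B$.*

(i) *If $B$ is not reflexive, then $e_n=1$ for all $n$, and no method is $\epsilon$-reliable for any $\epsilon<1$.*

(ii) *If $B$ is reflexive but has no equivalent asymptotically uniformly convex norm, then reliable methods exist for every accuracy, yet $e_n=1$ for all $n$.*

(iii) *If $B$ is reflexive and has such a norm, then $n^{-1/q(B)}\le e_n\le n^{-1/q(B)+o(1)}$.*

*Proof.* Here $\bar\Omega=U$ and $\chi_n\le\chi_1=1$. If $B$ is not reflexive, Riesz's lemma gives points of $U$ whose distance from $B$ is arbitrarily close to 1. Then (i) follows from Theorems 1 and 3.

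Let $B$ be reflexive. We first show that $\chi_{nk}\le\chi_n\chi_k$, following Lancien's argument for the Szlenk index [22]. Suppose $D_a^nU=\emptyset$ and $x\in A\setminus D_bA$. Some open $V\ni x$ has $V\cap A\subset F+bU$ with $F$ finite. The derivation is local and commutes with finite unions, so
$$V\cap D_{ab}^nA\subset D_{ab}^n(F+bU)=F+bD_a^nU=\emptyset .$$
Thus $D_{ab}^nA\subset D_bA$ for every compact $A$. Iterating $k$ times proves the claim.

Consequently either $\chi_n=1$ for all $n$, or $\log\chi_n/\log n$ converges to its infimum over $n\ge2$, which is negative. This infimum is finite by Lemma 5; call it $-1/q$.

Next we compare the two derivations:
$$\sigma_{4\epsilon}A\subset D_\epsilon A\subset\sigma_{\epsilon/2}A .$$
The second inclusion holds because $\chi$ is at most the diameter on subsets of $B$. For the first, cover a relative neighborhood of $x\in A\setminus D_\epsilon A$ by finitely many closed balls of radius less than $\epsilon$. Deleting the balls that miss $x$ leaves a relative neighborhood of diameter less than $4\epsilon$.

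Hence $\chi_n\to0$ exactly when $N(\epsilon)$ is always finite, and then $N(\epsilon)=\epsilon^{-q+o(1)}$. The two quoted facts, with Theorems 1 and 3, give (ii) and (iii). ∎

As an example, let $B$ be the $\ell_p$-sum of a sequence of nonzero finite-dimensional spaces, $1<p<\infty$. For $\epsilon\le s$,
$$D_\epsilon(sU)=(s^p-\epsilon^p)^{1/p}\,U .$$
Indeed, if $\|x\|^p\le s^p-\epsilon^p$, one can truncate $x$ and add arbitrarily remote blocks of norm $\epsilon$ without leaving $sU$. If $\|x\|^p>s^p-\epsilon^p$, the tails beyond a fixed block are bounded by a number less than $\epsilon$ throughout some relative weak neighborhood of $x$. Therefore
$$e_n=n^{-1/p},\qquad e_n^{(\kappa)}\asymp n^{-(\kappa+\kappa/p-1)}\quad(n\ge2).$$

Case (ii) also occurs. In the $\ell_2$-sum of $\ell_2,\ell_3,\ell_4,\dots$, each summand is the range of a projection of norm one. Hence $\chi_n\ge n^{-1/p}$ for every integer $p\ge2$, and $\chi_n=1$.

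## An Explicit Algorithm

Let $\Omega$ be the unit ball. In the proof of Theorem 1 the sets $A_t$ served only to guarantee that (3) is reached. For any increasing sequence of subspaces, once (3) holds, the error bound and the certificate (2) follow. On the ball, (3) reads
$$\operatorname{dist}\big(0,\operatorname{conv}\{z_1,\dots,z_N\}\big)<\epsilon .\tag{9}$$
The procedure is thus to minimize $P$ on $E_t$, form the residual $z_t$, stop if (9) holds, and otherwise enlarge the subspace.

In $L_2(0,1)$, let $E_t$ consist of the step functions on a dyadic mesh. Refine the mesh until $z_t$ lies within $\eta$ of $E_{t+1}$. Each residual is then within $\eta$ of its projection on $E_{t+1}\ominus E_t$. These projections are mutually orthogonal, so the mean of $n$ residuals has norm at most $n^{-1/2}+\eta$. In $\ell_p$, $1<p<\infty$, add coordinates until the remaining tail of $z_t$ has norm at most $\eta$. The same reasoning, with disjoint supports in the dual, gives $n^{-1/p}+\eta$. In both cases $\eta$ is arbitrary, and by Theorem 1 no method improves on the leading term.

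There is also one rule that stops in every reflexive space, though we make no claim that its number of stages is optimal. Choose $E_{t+1}\supset E_t$ so that every $u\in\operatorname{span}\{z_1,\dots,z_t\}$ attains at least half its norm on the unit ball of $E_{t+1}$. Finitely many vectors suffice for this.

Suppose (9) never holds, and let $z$ be a weak cluster point of the residuals. Then $z$ vanishes on every $E_t$. By Mazur's theorem, $\|u-z\|<\epsilon/2$ for a convex combination $u$ of some $z_1,\dots,z_t$. The restriction of $u$ to $E_{t+1}$ has norm less than $\epsilon/2$, so $\|u\|<\epsilon$, a contradiction.

With the shifted penalty and the test (9), the scheme of [1, 2] therefore ends with a certified answer for every Lipschitz program on the ball of a reflexive space. By Theorem 3, in a nonreflexive space no deterministic method of the kind considered here can guarantee this for any error less than 1.

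## References

1. E. J. Beltrami. On infinite-dimensional convex programs. J. Comput. System Sci. 1, 323–329 (1967).
2. R. Courant. Bull. Am. Math. Soc. 49, 1–23 (1943).
3. A. S. Nemirovsky and D. B. Yudin. "Problem Complexity and Method Efficiency in Optimization." Wiley, New York, 1983.
4. C. Guzmán and A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. J. Complexity 31, 1–14 (2015); arXiv:1307.5001.
5. Y. Drori and A. B. Taylor. Efficient first-order methods for convex minimization: a constructive approach. Math. Program. 184, 183–220 (2020).
6. N. Srebro, K. Sridharan and A. Tewari. On the universality of online mirror descent. Adv. Neural Inf. Process. Syst. 24, 2645–2653 (2011).
7. A. d'Aspremont, C. Guzmán and M. Jaggi. Optimal affine-invariant smooth minimization algorithms. SIAM J. Optim. 28, 2384–2405 (2018).
8. B. Bullins, C. Guzmán, D. Martínez-Rubio and M. Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687 (2026).
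9. A. Nemirovski. On parallel complexity of nonsmooth convex optimization. J. Complexity 10, 451–463 (1994).
10. J. Diakonikolas and C. Guzmán. Lower bounds for parallel and randomized convex optimization. J. Mach. Learn. Res. 21 (2020); arXiv:1811.01903.
11. R. A. DeVore and V. N. Temlyakov. Convex optimization on Banach spaces. Found. Comput. Math. 16, 369–394 (2016).
12. W. Szlenk. Studia Math. 30, 53–61 (1968).
13. G. Lancien, A. Procházka and M. Raja. Szlenk indices of convex hulls. J. Funct. Anal. 272, 498–521 (2017).
14. D. Alspach, R. Judd and E. Odell. The Szlenk index and local $\ell_1$-indices. Positivity 9, 1–44 (2005).
15. C. Zălinescu. "Convex Analysis in General Vector Spaces." World Scientific, River Edge, 2002.
16. A. Garg, R. Kothari, P. Netrapalli and S. Sherif. Near-optimal lower bounds for convex optimization for all orders of smoothness. Adv. Neural Inf. Process. Syst. 34 (2021).
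17. Yu. Nesterov. Implementable tensor methods in unconstrained convex optimization. Math. Program. 186, 157–183 (2021).
18. I. Ekeland. On the variational principle. J. Math. Anal. Appl. 47, 324–353 (1974).
19. I. Namioka. Radon–Nikodým compact spaces and fragmentability. Mathematika 34, 258–281 (1987).
20. H. Knaust, E. Odell and Th. Schlumprecht. On asymptotic structure, the Szlenk index and UKK properties in Banach spaces. Positivity 3, 173–199 (1999).
21. G. Godefroy, N. J. Kalton and G. Lancien. Szlenk indices and uniform homeomorphisms. Trans. Am. Math. Soc. 353, 3895–3918 (2001).
22. G. Lancien. A survey on the Szlenk index and some of its applications. Rev. R. Acad. Cienc. Ser. A Mat. 100, 209–235 (2006).
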